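# A RANDOMIZED ADAPTIVE SUBSPACE METHOD OF NEARLY LINEAR COST FOR SMOOTH DEGENERATE CONVEX VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized adaptive multilevel subspace method is proposed for minimizing integral functionals over $H^1_0(\Omega)$ in dimension $d\ge2$. The integrand is convex in $(u,\nabla u)$ and its derivative is Lipschitz continuous in all arguments. Neither strong nor strict convexity is assumed. Suppose that a minimizer has slightly more than $H^1$ regularity, and has the Besov regularity associated with the $N$-term approximation rate $N^{-s/d}$ in $H^1$, where $0<s\le1$. Then the method returns a conforming function with expected energy error $\epsilon$ in $\epsilon^{-d/(2s)}$ expected operations, up to logarithmic factors. This count includes the search for the basis functions and all numerical integration. On polygons, the Besov condition can be replaced by the same approximation rate on the best bisection meshes. For $s=1$, the exponent is shown to be optimal among all randomized algorithms that use point evaluations.

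*Mathematics subject classification:* 65K10, 65N55, 65N50, 90C25.

*Key words:* Degenerate convex problems, Subspace technique, Multigrid/multilevel method, Adaptivity, Computational complexity.

## 1. Introduction

We study the variational problem

$$\min_{u\in\mathcal V}\ \mathcal F(u)=\int_\Omega W(x,u,\nabla u)\,dx,\qquad \mathcal V=H^1_0(\Omega),\quad \Omega\subset\mathbb R^d, \tag{1.1}$$

where $W$ is convex in $(u,\nabla u)$ and has a Lipschitz continuous derivative. The problem is called degenerate when $W$ is not strongly convex in $\nabla u$, as happens in optimal design and in the relaxation of nonconvex energies. If a minimizer can be approximated in $H^1$ with error $N^{-s/d}$ by $N$ well-chosen basis functions, then $N\approx\epsilon^{-d/(2s)}$ coefficients describe a function with energy error $\epsilon$. The aim of multilevel optimization is to compute such a function in about $N$ operations. This requires both finding the basis functions and determining their coefficients.

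The multilevel methods of Nash [1], Gratton, Sartenaer and Toint [2], and Wen and Goldfarb [3] use coarse discretizations corrected by a linear term. Chen, Wen and Yuan [4] instead minimize the fine objective itself over a coarse space enlarged by the current point and gradient. They choose the coarse level from the restricted gradients and embed the iteration in full multigrid. Their coarse model is exact, but each evaluation of it takes place on the fine grid. Their estimates concern a fixed discretization, and their linear rate needs strong convexity. The total work needed for (1.1) is left open.

Subspace correction methods can converge uniformly in the mesh size for strongly convex energies [5]. For merely convex energies, the known rates are sublinear, also for randomized and Newton-type variants [6–8]. Even if an ideal space of dimension $N$ and an optimal preconditioner are supplied, the standard bound for the accelerated gradient method [9] gives $N\epsilon^{-1/2}$ operations. Almost-linear algorithms exist for convex flow problems [10], but they need a given graph and a cost that separates over its edges.

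Adaptive methods of optimal cost are known under ellipticity or strong monotonicity, for wavelets [11] and for finite elements [12, 13]. For degenerate convex problems, Carstensen [14] and Bartels and Carstensen [15] proved convergence of adaptive finite element methods without a rate. The recent work of Carstensen and Tran [16] gives a priori rates for smooth solutions and numerical evidence for the benefit of adaptivity. We know of no published method that attains adaptive approximation rates in terms of total work for this class.

In this paper, we show that strong convexity can be dropped at the price of logarithmic factors. Let $d\ge2$, let $\Omega$ be a cube or a bounded Lipschitz domain, and let the derivative of $W$ in $(u,\nabla u)$ be Lipschitz continuous also in $x$. Let $0<s\le1$ and $1/\tau=1/2+s/d$. Suppose that the gradient of some minimizer, extended as in Section 4.1, has smoothness $s$ in $L^\tau$ and any positive smoothness in $L^2$. Our method then produces $u\in\mathcal V$ with

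$$\mathbb E\,\mathcal F(u)-\min\mathcal F\le\epsilon\quad\text{in}\quad O\big(\epsilon^{-d/(2s)}|\log\epsilon|^{C}\big)\ \text{expected operations}. \tag{1.2}$$

The squared $L^2$ error of the stress is of the same order. Only point values of the derivative of $W$ are used, and no mesh, quadrature rule or inner solver is supplied. In the plane, for example, $\nabla u^*\in BV\cap L^\infty$ leads to work $\epsilon^{-1}$ up to logarithms, whereas the accelerated bound above is $\epsilon^{-3/2}$ with the ideal space given. On polygons, the $L^\tau$ condition can be replaced by approximability at the rate $N^{-s/2}$ on bisection meshes. For $s=1$ we prove a lower bound with the same exponent. The upper bounds all follow from Theorem 3.1, which assumes no regularity of a minimizer.

As in [4], every correction is computed from the true functional at the current point. Here it is estimated from two sample points, so its cost is logarithmic on every level. The main difficulty is that a coarse correction may make some unused fine basis function important, and we cannot afford to search for it after each step. We construct a majorant which depends only on the sizes that the coefficients have reached. It bounds every partial derivative, including those never computed, and it determines how often each subspace is visited and where the samples are drawn.

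Several ingredients have earlier sources. The control variate is that of Johnson and Zhang [17], whose relation to multilevel optimization was observed in [18]. Random corrections over infinitely many subspaces, with a fixed distribution, were studied in [19]. Comparison with functions having summable coefficients is standard for greedy methods [20]. Step sizes that grow with the size of the iterate appear in [21, 22]. Predicting the significant coefficients of a nonlinear expression from those of its argument is an idea of Cohen, Dahmen and DeVore [11].

The remainder has four sections. Section 2 describes the method, and Section 3 bounds its error and work. Section 4 derives (1.2) and the lower bound, and gives examples. Open questions are collected in Section 5.

## 2. A New Adaptive Subspace Method

### 2.1. Problem statement and notations

Let $d\ge2$ and $\square=[0,1)^d$. The domain $\Omega$ is either $(0,1)^d$ or a Lipschitz domain whose closure lies in $(0,1)^d$. Functions in $\mathcal V$ are extended by zero, and $W(x,\cdot)$ is given for all $x\in\square$. We integrate over $\square$, which changes $\mathcal F$ by a constant. The $L^2(\square)$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, while $\|\cdot\|_p$ is the $\ell^p$ norm of a sequence. We write

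$$Du=(u,\nabla u),\qquad S(x,\xi)=\nabla_\xi W(x,\xi),\qquad \sigma_u(x)=S(x,Du(x)),$$

and call $\sigma_u$ the stress. Vectors in $\mathbb R^{1+d}$ are split as $\xi=(\xi^0,\xi^1)$. Fix an integer $J\ge1$ and put

$$q=\frac{2d}{d+2}\in[1,2),\qquad \eta=\eta_0J^{-3}, \tag{2.1}$$

where $\eta_0\in(0,1]$ is a sufficiently small constant depending only on $d$.

A dyadic cube $Q$ of level $\ell=\ell(Q)$ is half-open, with side $2^{-\ell}$ and center $x_Q$. Let $\mathcal D$ be the set of dyadic cubes in $\square$ of level at most $2J+1$. Two of them are neighbors, written $P\sim Q$, if they have the same level and their closures meet. In particular, $Q\sim Q$. Set $\omega_Q=\bigcup_{P\sim Q}P$. We call $Q$ admissible if the interior of $\omega_Q$ lies in $\Omega$, and denote by $\mathcal A$ the admissible cubes of level at most $J$.

Let $B_Q$ be the tensor-product quadratic B-spline supported on the concentric cube $3Q$, normalized so that the B-splines of one level sum to one on $\mathbb R^d$. On $\square$ define

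$$\phi_Q=2^{\ell(d/2-1)}\sum_\gamma \operatorname{sign}(\gamma)B_{\gamma Q},$$

where $\gamma$ runs over the group generated by the reflections in the hyperplanes $x_i\in\mathbb Z$. The function $\phi_Q$ vanishes outside $\omega_Q$ and on its boundary. Hence $\phi_Q\in\mathcal V$ for $Q\in\mathcal A$, and $\int\nabla\phi_Q=0$. By scaling,

$$2^{\ell}|\phi_Q|+|\nabla\phi_Q|\le C|Q|^{-1/2},\qquad |D\phi_Q(x)-D\phi_Q(y)|\le C2^\ell|Q|^{-1/2}|x-y|. \tag{2.2}$$

In Sections 2 and 3, the constants $C$ depend only on $d$.

The iterates have the form $u=\Phi c=\sum_{Q\in\mathcal A}c_Q\phi_Q$, and the partial derivatives are $g_Q(u)=\langle\sigma_u,D\phi_Q\rangle$. Since a point lies in at most $CJ$ of the sets $\omega_Q$,

$$\|D\Phi c\|^2\le CJ\|c\|_2^2,\qquad \sum_{Q\in\mathcal A}\|f\|^2_{L^2(\omega_Q)}\le CJ\|f\|^2. \tag{2.3}$$

Work is counted in the real-number model. An arithmetic operation (including a fixed real power), a comparison, a uniform random number, an admissibility test and an evaluation of $S$ each cost one unit.

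### 2.2. Conditions for selecting a subspace

One cycle of the method uses a threshold $\lambda=2^{-j}$ with $0\le j\le J$. Its state is a pair $(c,r)$ of sequences on $\mathcal A$ with

$$|c_Q|\le r_Q,\qquad r_Q\in\Lambda=\{0,\lambda,2\lambda,4\lambda,\dots,2^J\}.$$

The number $r_Q$ records, after rounding up, the largest size that $c_Q$ has reached. We extend $r$ by zero to $\mathcal D$ and put $r^\sharp_P=\max_{Q\sim P}r_Q$.

For a nonnegative sequence $b$ on $\mathcal D$, define the majorant on level $\ell$ by

$$\rho_\ell(x)=\sum_{P\ni x}\min\{1,2^{\ell(P)-\ell}\}\,b_P|P|^{-1/2}. \tag{2.4}$$

Because $1/q=1/2+1/d$, its normalized integral over a cube $Q$ of level $\ell$ is

$$(Tb)_Q:=|Q|^{-1/2}\int_Q\rho_\ell=\sum_{P\subseteq Q}\Big(\frac{|P|}{|Q|}\Big)^{1/2}b_P+\sum_{P\supsetneq Q}\Big(\frac{|Q|}{|P|}\Big)^{1/q}b_P. \tag{2.5}$$

During a cycle we use $b=b^0+r^\sharp$, with $b^0$ as in the next subsection, and set

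$$R_Q=\max_{P\sim Q}(Tb)_P,\qquad A_Q=\max\{\lambda,r_Q,\eta R_Q\},\qquad a_Q=(A_Q/\lambda)^{2-q}. \tag{2.6}$$

A cube $Q\in\mathcal A$ is *active* if $\eta R_Q\ge\lambda$. The subspace $\operatorname{span}\{\phi_Q\}$ of an active cube is selected with probability $a_Q/Z$, where

$$Z=1+\sum_{Q\ \rm active}a_Q.$$

All these quantities are nondecreasing during a cycle, so an active cube stays active.

### 2.3. Reference stress construction

Let $(\bar c,\bar r)$ be the state returned by the preceding cycle, and let $\bar u=\Phi\bar c$. Form $\bar b$ from $\bar r^\sharp$ by adding $1$ to the entry of the cube $\square$. Starting from $\square$, split a cube $P$ into its $2^d$ children whenever

$$P\ \text{strictly contains a cube of }\operatorname{supp}\bar b\qquad\text{or}\qquad (T\bar b)_P>\lambda. \tag{2.7}$$

Lemma 3.4 shows that this process stops within $\mathcal D$. With $\mathcal L$ the resulting partition, define

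$$\tilde\sigma|_P=\sigma_{\bar u}(x_P)\quad(P\in\mathcal L),\qquad b^0=\bar b+\lambda\mathbf 1_{\mathcal L}. \tag{2.8}$$

The field $\tilde\sigma$ is piecewise constant, so $\langle\tilde\sigma,D\phi_Q\rangle$ can be computed exactly.

### 2.4. Subspace correction step

Let $Q$ be the selected cube and $\ell$ its level. Draw two independent points $x,y\in\omega_Q$ with density

$$\pi_Q=\frac1{2|\omega_Q|}+\frac{\rho_\ell}{2\int_{\omega_Q}\rho_\ell}. \tag{2.9}$$

For a field $f=(f^0,f^1)$, let

$$\Gamma_Q[f]=\frac{f^0(x)\phi_Q(x)+\big(f^1(x)-f^1(y)\big)\cdot\nabla\phi_Q(x)}{|\omega_Q|\,\pi_Q(x)\pi_Q(y)}.$$

We estimate $g_Q(u)$ by

$$G_Q=\langle\tilde\sigma,D\phi_Q\rangle+\Gamma_Q[\sigma_u-\tilde\sigma]. \tag{2.10}$$

The subtraction of $f^1(y)$ leaves the mean unchanged. It makes the estimate insensitive to a large constant stress on $\omega_Q$.

**Algorithm 2.1.** Adaptive Subspace Cycle $(c,r)=ASC(\lambda,\bar c,\bar r)$

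1. Construct $\tilde\sigma$ and $b^0$ by (2.7)–(2.8). Set $c=r=0$ and $t=0$. Draw $\theta$ uniformly from $[0,1)$.
2. Set $t\leftarrow t+\eta/Z$. If $t>\theta$, return $(c,r)$.
3. Select an active $Q$ with probability $a_Q/Z$. With the remaining probability $1/Z$, go to step 2.
4. Compute $G_Q$ at $u=\Phi c$. Replace $c_Q$ by the projection of $c_Q-\eta G_Q$ onto $[-2^J,2^J]$.
5. Replace $r_Q$ by the least element of $\Lambda$ that is at least $\max\{r_Q,|c_Q|\}$. Update $b$, (2.6) and $Z$, and go to step 2.

### 2.5. Full multigrid

The nested iteration runs over thresholds instead of grids. Each cycle restarts from $c=0$ and inherits only the reference stress and $b^0$.

**Algorithm 2.2.** Full Adaptive Subspace Method, with inputs $1\le k\le J$

1. Set $c^{(0)}=r^{(0)}=0$.
2. For $j=1,\dots,k$, compute $(c^{(j)},r^{(j)})=ASC(2^{-j},c^{(j-1)},r^{(j-1)})$.
3. Return $u^{(k)}=\Phi c^{(k)}$.

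## 3. Convergence Analysis

### 3.1. Assumptions and properties on all levels

Three assumptions are in force throughout this section.

**A.1** (smoothness) For all $x,y\in\square$ and $\xi,\zeta\in\mathbb R^{1+d}$,

$$|S(x,\xi)-S(y,\zeta)|\le|x-y|+|\xi-\zeta|,\qquad |S(x,0)|\le1.$$

**A.2** (boundedness) $W(\cdot,0)$ is integrable and $\mathcal F^*=\inf_{\mathcal V}\mathcal F>-\infty$.

**A.3** (convexity) $W(x,\cdot)$ is convex for every $x$.

Other constants in A.1 are reduced to one by scaling $W$. We write $e(u)=\mathcal F(u)-\mathcal F^*$. The first lemma collects standard consequences of smoothness and convexity.

**Lemma 3.1.** *There is a field $\sigma^*\in L^2$ such that, for all $u,v\in\mathcal V$,*

$$\langle\sigma^*,Dv\rangle=0,\qquad \|\sigma_u-\sigma^*\|^2\le2e(u), \tag{3.1}$$

$$e(v)\le2e(u)+\|D(v-u)\|^2,\qquad \sum_{Q\in\mathcal A}g_Q(u)^2\le CJe(u). \tag{3.2}$$

*Proof.* Theorem 2.1.5 of [9], applied to $W(x,\cdot)$ and integrated, gives

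$$\tfrac12\|\sigma_v-\sigma_u\|^2\le\mathcal F(v)-\mathcal F(u)-\langle\sigma_u,D(v-u)\rangle\le\tfrac12\|D(v-u)\|^2. \tag{3.3}$$

Let $u_\mu$ minimize $\mathcal F+\frac\mu2\|D\cdot\|^2$ for $\mu>0$. The minimum tends to $\mathcal F^*$ as $\mu\to0$. Hence $\mathcal F(u_\mu)\to\mathcal F^*$ and $\mu\|Du_\mu\|^2\to0$. It follows that $\langle\sigma_{u_\mu},Dv\rangle=-\mu\langle Du_\mu,Dv\rangle$ tends to zero, both for fixed $v$ and for $v=u_\mu$. By (3.3), $\limsup\|\sigma_u-\sigma_{u_\mu}\|^2\le2e(u)$. Any weak limit point $\sigma^*$ of $\sigma_{u_\mu}$ therefore satisfies (3.1).

By (3.1), $\langle\sigma_u,D(v-u)\rangle\le e(u)+\frac12\|D(v-u)\|^2$. Together with (3.3), this gives the first part of (3.2). The second follows from $|g_Q(u)|\le C\|\sigma_u-\sigma^*\|_{L^2(\omega_Q)}$ and (2.3). □

In particular, $\sigma^*$ is the stress of every minimizer. The next lemma explains the choice of $q$.

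**Lemma 3.2.** *For every $b\ge0$, we have $\|Tb\|_q\le(2J+3)\|b\|_q$.*

*Proof.* Split (2.5) according to the level difference $j$ between $P$ and $Q$. A cube has $2^{jd}$ descendants $j$ levels below it. By Hölder's inequality, the $j$th part of the first sum has operator norm at most $2^{-jd/2}2^{jd(1-1/q)}=2^{-j}$. The $j$th part of the second sum has norm at most $2^{-jd/q}2^{jd/q}=1$, and there are $2J+1$ such parts. □

We now show that the majorant controls the oscillation of the stress.

**Lemma 3.3.** *Let $u=\Phi c$. Suppose that $b_\square\ge1$ and that $b_P\ge|c_Q|$ whenever $P\sim Q$. If $\ell\ge0$ and $|x-y|_\infty\le3\cdot2^{-\ell}$, then*

$$|\sigma_u(x)-\sigma_u(y)|+2^{-\ell}|\sigma_u(x)|\le C\big(\rho_\ell(x)+\rho_\ell(y)\big). \tag{3.4}$$

*Proof.* By (2.2),

$$|D\phi_Q(x)-D\phi_Q(y)|+2^{-\ell}|D\phi_Q(x)|\le C\min\{1,2^{\ell(Q)-\ell}\}|Q|^{-1/2}.$$

The left side vanishes unless $Q$ has a neighbor $P$ containing $x$ or $y$. In that case $|c_Q|\le b_P$, and each $P$ has at most $3^d$ neighbors. Multiplying by $|c_Q|$ and summing proves (3.4) with $Du$ in place of $\sigma_u$. By A.1, passing to $\sigma_u$ adds at most $C2^{-\ell}$. This term is absorbed because $\rho_\ell\ge2^{-\ell}b_\square$. □

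### 3.2. Some properties for subspace correction

In this subsection the threshold $\lambda$ and the input state $(\bar c,\bar r)$ are fixed. We measure a state by

$$Y_\lambda(c,r)=e(\Phi c)+\lambda^{2-q}\big(1+\|r\|_q^q\big).$$

The constants in Lemmas 3.4–3.6 do not depend on $\eta_0$.

**Lemma 3.4.** *The partition $\mathcal L$ lies in $\mathcal D$, and*

$$|\tilde\sigma(x)-\sigma_{\bar u}(x)|\le C\lambda|P|^{-1/2}\quad\text{for }x\in P\in\mathcal L, \tag{3.5}$$

$$\|\tilde\sigma-\sigma^*\|^2+\lambda^{2-q}\|b^0\|_q^q\le CJ^2Y_\lambda(\bar c,\bar r). \tag{3.6}$$

*Proof.* The entries of $\bar b$ are at most $2^{J+1}$ and vanish beyond level $J$. Since $d/q\ge2$, a cube $P$ of level $2J+1$ satisfies

$$(T\bar b)_P\le2^{J+1}\sum_{j\ge J+1}4^{-j}<2^{-J}\le\lambda.$$

It is therefore not split.

On $P\in\mathcal L$, the majorant $\rho_{\ell(P)}$ formed from $\bar b$ is constant, with value $|P|^{-1/2}(T\bar b)_P\le\lambda|P|^{-1/2}$. Thus Lemma 3.3 gives (3.5), and $\|\tilde\sigma-\sigma_{\bar u}\|^2\le C\lambda^2\#\mathcal L$.

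Every nonzero entry of $\bar b$ is at least $\lambda$. Hence at most $J\lambda^{-q}\|\bar b\|_q^q$ cubes satisfy the first condition in (2.7). At most $\lambda^{-q}\|T\bar b\|_q^q$ satisfy the second. By Lemma 3.2,

$$\lambda^2\#\mathcal L\le CJ^2\lambda^{2-q}\|\bar b\|_q^q\le CJ^2\lambda^{2-q}\big(1+\|\bar r\|_q^q\big).$$

Now (3.6) follows from (2.8) and (3.1). □

The sampled derivative has a variance controlled by the stress error. It is also bounded by the majorant for every sample.

**Lemma 3.5.** *At any state of a cycle, with $u=\Phi c$ and $Q\in\mathcal A$,*

$$\mathbb E\,G_Q=g_Q(u),\qquad \operatorname{Var}G_Q\le C\|\sigma_u-\tilde\sigma\|^2_{L^2(\omega_Q)}, \tag{3.7}$$

$$|g_Q(u)|\le CR_Q,\qquad |G_Q|\le C(R_Q+\lambda). \tag{3.8}$$

*Proof.* Since $\int\nabla\phi_Q=0$, we have $\mathbb E\,\Gamma_Q[f]=\langle f,D\phi_Q\rangle$. Using $\pi_Q\ge1/(2|\omega_Q|)$ and (2.2),

$$\mathbb E\,\Gamma_Q[f]^2\le\frac C{|Q|}\int_{\omega_Q}\int_{\omega_Q}\big(|f(x)|^2+|f(y)|^2\big)\,dx\,dy\le C\|f\|^2_{L^2(\omega_Q)}.$$

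This proves (3.7).

Let $\ell=\ell(Q)$. The denominator of $\Gamma_Q$ is at least $\frac12\max\{\pi_Q(x),\pi_Q(y)\}$, so

$$|\Gamma_Q[f]|\le C|Q|^{-1/2}\,\frac{|f(x)-f(y)|+2^{-\ell}|f(x)|}{\max\{\pi_Q(x),\pi_Q(y)\}}.$$

By (2.9) and (2.5), $\rho_\ell/\pi_Q\le2\int_{\omega_Q}\rho_\ell\le C|Q|^{1/2}R_Q$ on $\omega_Q$. Lemma 3.3 applies with the current $b$ to both $u$ and $\bar u$. Therefore $|\Gamma_Q[\sigma_u]|+|\Gamma_Q[\sigma_{\bar u}]|\le CR_Q$.

Let $z\in P\in\mathcal L$. If $\ell(P)\ge\ell$, then $\lambda|P|^{-1/2}\le\rho_\ell(z)$, because $b_P\ge\lambda$. Otherwise $\lambda|P|^{-1/2}\le\lambda|Q|^{-1/2}$. By (3.5),

$$|\tilde\sigma-\sigma_{\bar u}|\le C\big(\rho_\ell+\lambda|Q|^{-1/2}\big).$$

Since $1/\pi_Q\le C|Q|$, we obtain $|\Gamma_Q[\tilde\sigma]|\le C(R_Q+\lambda)$. The means $g_Q(u)$ and $\langle\tilde\sigma,D\phi_Q\rangle$ obey the same bounds as their samples, which proves (3.8). □

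For the analysis, we let the cycle continue past the time $\theta$. A subscript $n$ denotes the value after $n$ executions of step 3 and the updates that follow them. Put $t_0=0$ and $t_{n+1}=t_n+\eta/Z_n$, and let $m$ be the first index with $t_m\ge1$. Then $t_m\le2$. As $\mathcal A$ is finite and $r\le2^J$, the stopping time $m$ is bounded.

For a comparison sequence $c^*$ with $\|c^*\|_\infty\le2^J$, define

$$\Delta_n=\sum_{Q\in\mathcal A}\frac{(c_{Q,n}-c_Q^*)^2-(c_{Q,n+1}-c^*_Q)^2}{a_{Q,n}}.$$

The next lemma is the central estimate. Its negative term pays for the growth of the active set.

**Lemma 3.6.** *If $\eta_0$ is small enough, every realization satisfies*

$$\sum_{n<m}\Delta_n\le\lambda^{2-q}\Big(CJ\|c^*\|_q^q+C\eta J\|b^0\|_q^q-C^{-1}\|r_m\|_q^q\Big). \tag{3.9}$$

*Proof.* 1. Fix $Q$ and omit it from the notation. By (3.8) and (2.6),

$$|c_{n+1}|\le r_n+C\eta(R_n+\lambda)\le CA_n.$$

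Let $\beta_n=1/a_n=(\lambda/A_n)^{2-q}$ for $n<m$, and let $\beta_m=0$. This sequence is nonincreasing. Since $c_0=0$, summation by parts gives

$$\sum_{n<m}\beta_n\big[(c_n-c^*)^2-(c_{n+1}-c^*)^2\big]=\sum_{n=1}^m(\beta_{n-1}-\beta_n)\big(2c_nc^*-\tfrac12c_n^2\big)-\tfrac12\Theta,$$

where $\Theta=\sum_{n=1}^m(\beta_{n-1}-\beta_n)c_n^2$. We have

$$2c_nc^*-\tfrac12c_n^2\le\min\{2|c^*|^2,\,2|c_n||c^*|\}\le C|c^*|\min\{|c^*|,A_{n-1}\}.$$

Write $\beta_{n-1}-\beta_n$ as the integral of $(2-q)\lambda^{2-q}A^{q-3}$ over $[A_{n-1},A_n]$, with upper limit $\infty$ when $n=m$. The first sum on the right is then at most

$$C\lambda^{2-q}|c^*|\int_\lambda^\infty\min\{|c^*|,A\}A^{q-3}\,dA\le CJ\lambda^{2-q}|c^*|^q.$$

For the last inequality, use $A^{q-2}\le|c^*|^{q-1}/A$ on $\lambda\le A\le|c^*|$, together with $|c^*|/\lambda\le4^J$. The range $A>|c^*|$ contributes at most $C|c^*|^{q-1}$ to the integral. Summing over $Q$ yields

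$$\sum_{n<m}\Delta_n\le CJ\lambda^{2-q}\|c^*\|_q^q-\tfrac12\sum_Q\Theta_Q. \tag{3.10}$$

2. We claim that, for each $Q$,

$$r_m^q\le(2\eta R_m)^q+C\lambda^{q-2}\Theta. \tag{3.11}$$

Assume $r_m>2\eta R_m$. Then $Q$ has been selected, so it is active and $r_m>2\lambda$. Let $n\ge1$ be the first index with $r_n=r_m$. By the rounding rule, $|c_n|>r_m/2$ and $r_{n-1}\le r_m/2$. Hence $A_{n-1}\le r_m/2$, while $A_n\ge r_m$. It follows that

$$\Theta\ge(\beta_{n-1}-\beta_n)c_n^2\ge\tfrac14(2^{2-q}-1)\lambda^{2-q}r_m^q,$$

which proves (3.11).

3. Lemma 3.2 gives $\|R_m\|_q\le CJ(\|b^0\|_q+\|r_m\|_q)$. We sum (3.11) over $Q$ and use $(\eta J)^q\le\eta J$ to get

$$\|r_m\|_q^q\le C\eta J\big(\|b^0\|_q^q+\|r_m\|_q^q\big)+C\lambda^{q-2}\sum_Q\Theta_Q.$$

For small $\eta_0$, the term with $r_m$ on the right is absorbed by the left side. Inserting the result in (3.10) proves (3.9). □

### 3.3. Convergence properties and complexity

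The error will be compared with

$$\mathcal K(\lambda)=\inf_{\|c\|_\infty\le2^J}\Big\{e(\Phi c)+J^3\lambda^{2-q}\big(1+\|c\|_q^q\big)\Big\}. \tag{3.12}$$

The algorithm does not use this quantity. Since $q\ge1$, it satisfies $\mathcal K(2\lambda)\le2\mathcal K(\lambda)$.

**Lemma 3.7.** *For a sufficiently small $\eta_0$ depending only on $d$, the output of Algorithm 2.1 satisfies*

$$\mathbb E\,Y_\lambda(c,r)\le C\mathcal K(\lambda)+\tfrac14Y_\lambda(\bar c,\bar r). \tag{3.13}$$

*Proof.* Fix $c^*$ with $\|c^*\|_\infty\le2^J$. Let $v=\Phi c^*$, $u_n=\Phi c_n$ and $g_Q=g_Q(u_n)$, and let $\mathbb E_n$ be the expectation given the first $n$ steps. The projection in step 4 does not increase the distance to $c^*_Q$. The selection probability $a_Q/Z$ cancels the weight $1/a_Q$ in $\Delta_n$. Thus

$$\mathbb E_n\Delta_n\ge\frac\eta{Z_n}\sum_{Q\ \rm active}\Big(2g_Q(c_{Q,n}-c_Q^*)-\eta\,\mathbb E_nG_Q^2\Big). \tag{3.14}$$

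By (3.7), (2.3) and Lemma 3.1,

$$\sum_{Q\ \rm active}\mathbb E_nG_Q^2\le CJ\big(e(u_n)+\|\tilde\sigma-\sigma^*\|^2\big).$$

Convexity gives $\sum_{Q\in\mathcal A}g_Q(c_{Q,n}-c^*_Q)\ge e(u_n)-e(v)$, so it remains to estimate the inactive terms of this sum.

An inactive cube has $c_{Q,n}=0$, and $|g_Q|\le C\lambda/\eta$ by (3.8). For any $\kappa>0$, considering separately the cases $|c_Q^*|\le\kappa|g_Q|$ and $|c_Q^*|>\kappa|g_Q|$ gives

$$|g_Q||c_Q^*|\le\kappa g_Q^2+(C\lambda/\eta)^{2-q}\kappa^{1-q}|c_Q^*|^q.$$

Take $\kappa$ to be a small multiple of $1/J$. By (3.2) and $J\le1/\eta$,

$$\sum_{Q\ \rm inactive}|g_Q||c^*_Q|\le\tfrac14e(u_n)+C\eta^{-1}\lambda^{2-q}\|c^*\|_q^q.$$

For small $\eta_0$, (3.14) therefore yields $\mathbb E_n\Delta_n\ge(t_{n+1}-t_n)(e(u_n)-B)$, where

$$B=2e(v)+C\eta^{-1}\lambda^{2-q}\|c^*\|_q^q+C\eta J\|\tilde\sigma-\sigma^*\|^2.$$

We sum up to the bounded stopping time $m$ and use $t_m\le2$, (3.9) and (3.6). This gives

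$$\mathbb E\Big[\sum_{n<m}(t_{n+1}-t_n)e(u_n)+\lambda^{2-q}\|r_m\|_q^q\Big]\le C\big(e(v)+\eta^{-1}\lambda^{2-q}\|c^*\|_q^q\big)+C\eta J^3Y_\lambda(\bar c,\bar r),$$

with $C$ independent of $\eta_0$.

The algorithm returns the state with $t_n\le\theta<t_{n+1}$, and $\theta$ is independent of the steps. Also $e\ge0$ and $r_n\le r_m$. The left side is thus at least $\mathbb E\,Y_\lambda(c,r)-\lambda^{2-q}$. Fix $\eta_0$ so that $C\eta J^3=C\eta_0\le1/4$, and take the infimum over $c^*$. □

The following lemma accounts for all the work in a cycle.

**Lemma 3.8.** *Algorithm 2.1 can be carried out in $CJ^4\nu$ operations, where $\nu=\lambda^{-q}\|b\|_q^q$ and $b$ has its value at termination.*

*Proof.* 1. Call $P\in\mathcal D$ marked if $\eta(Tb)_P\ge\lambda$. A cube of $\mathcal A$ is active exactly when it has a marked neighbor, and then $R_Q$ is attained at a marked neighbor. Nonzero entries of $b$ are at least $\lambda$, so $\#\operatorname{supp}b\le\nu$. By Lemma 3.2, at most $C\nu$ cubes are marked. Since $2-q\le q$,

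$$Z\le1+\lambda^{-q}\big(\|r\|_q^q+\eta^q\|R\|_q^q\big)\le C\nu.$$

Hence the cycle has at most $C\nu/\eta\le CJ^3\nu$ steps.

2. Store a tree consisting of $\operatorname{supp}b$, the marked cubes and their neighbors, and all their ancestors. It has at most $CJ\nu$ nodes. At a node $P$, keep $b_P$, $r_P$ and the coefficients $c_Q$ with $Q\sim P$. Keep also the sum of $b_{P'}|P'|^{1/2}$ over $P'\subseteq P$, and the sum of $a_{P'}$ over active $P'\subseteq P$.

Walks from the root then give $Du(x)$, $\rho_\ell(x)$, $(Tb)_P$ and $R_Q$ in $O(J)$ operations. The subtree sums allow us to select $Q$ at the same cost. They also allow us to sample from (2.9), since on a cube $P$ of level $\ell$ the function $\rho_\ell$ is a constant plus $\sum_{P'\subseteq P}b_{P'}|P'|^{-1/2}\mathbf 1_{P'}$.

We have $\#\mathcal L\le\nu$, so the same walks construct $\tilde\sigma$ in $O(J\nu)$ operations. One upward pass computes its moments of coordinate degree at most two on every cube of its tree. After that, $\tilde\sigma(x)$ and $\langle\tilde\sigma,D\phi_Q\rangle$ cost $O(J)$. Apart from changes of $b$, each step therefore costs $O(J)$.

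3. Each entry $b_P$ changes $O(J)$ times, counting its initialization. A change affects $(Tb)_{P'}$ only if $P'\supseteq P$ or $P'\subset P$. We visit the stored cubes of these two kinds and insert newly marked cubes. To find the latter, note that an unstored cube contains no cube of $\operatorname{supp}b$. By (2.5), it can be marked only if its parent is marked. It is thus enough to inspect recursively the children of the marked cubes that we visit.

At each marked cube visited, we recompute the weights of its neighbors and the affected sums in $O(J)$ operations. There are $O(J^2\nu)$ nested pairs of stored cubes, and each pair is met $O(J)$ times. These updates cost $O(J^4\nu)$ in total. □

We can now prove the main theorem.

**Theorem 3.1.** *Suppose that A.1–A.3 hold. Let $1\le k\le J$ and $\lambda=2^{-k}$. The output of Algorithm 2.2 satisfies*

$$\tfrac12\,\mathbb E\|\sigma_{u^{(k)}}-\sigma^*\|^2\le\mathbb E\,\mathcal F(u^{(k)})-\mathcal F^*\le C\,\mathcal K(\lambda). \tag{3.15}$$

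*Its expected number of nonzero coefficients is at most $C\lambda^{-2}\mathcal K(\lambda)$, and the expected total work is at most*

$$CJ^6\lambda^{-2}\mathcal K(\lambda). \tag{3.16}$$

*The constant $C$ depends only on $d$.*

*Proof.* Put $\lambda_j=2^{-j}$ and $y_j=\mathbb E\,Y_{\lambda_j}(c^{(j)},r^{(j)})$. For every $c$, convexity, $|S(x,0)|\le1$ and (2.3) give

$$e(0)\le e(\Phi c)+\|D\Phi c\|\le e(\Phi c)+C\sqrt J\,\|c\|_q.$$

Hence $y_0=e(0)+1\le C_1\mathcal K(1)$ for some $C_1$. After enlarging $C_1$, Lemma 3.7 gives $y_j\le C_1\mathcal K(\lambda_j)+y_{j-1}/4$. Since $\mathcal K(\lambda_{j-1})\le2\mathcal K(\lambda_j)$, induction yields $y_j\le2C_1\mathcal K(\lambda_j)$. Together with (3.1), this proves (3.15). The number of nonzero coefficients is at most $\lambda^{-q}\|r^{(k)}\|_q^q$, whose mean is at most $\lambda^{-2}y_k$.

In cycle $j$, (3.6) gives $\mathbb E\,\nu\le C\lambda_j^{-2}(J^2y_{j-1}+y_j)$. By Lemma 3.8, the expected work of this cycle is at most

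$$CJ^6\lambda_j^{-2}\mathcal K(\lambda_j)\le CJ^6\,2^{j-k}\lambda^{-2}\mathcal K(\lambda).$$

Summing over $j\le k$ proves (3.16). □

## 4. Convergence Rates and Examples

### 4.1. Rates under regularity conditions

Extend $w\in\mathcal V$ from $\square$ to $\mathbb R^d$ by odd reflection. The extension is $2$-periodic and locally in $H^1$. For $1\le p\le2$, put

$$\operatorname{osc}_p(w,h)=\sup_{|z|\le h}\|\nabla w(\cdot+z)-\nabla w\|_{L^p((-1,1)^d)}.$$

The next lemma is a standard spline decomposition, compare [23]. We include a proof to account for the boundary.

**Lemma 4.1.** *For each $w\in\mathcal V$ there is a sequence $c$ on $\mathcal A$ such that, for $1\le p\le2$ and $0\le\ell\le J$,*

$$\|D(w-\Phi c)\|\le C\operatorname{osc}_2(w,2^{-J}),\qquad \Big(\sum_{\ell(Q)=\ell}|c_Q|^p\Big)^{1/p}\le C2^{\ell d(1/p-1/2)}\operatorname{osc}_p(w,2^{-\ell}).$$

*Here $C$ depends only on $\Omega$.*

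*Proof.* For a dyadic cube $P\subset\mathbb R^d$, let $m_P$ be the mean of $w$ on $P$ if $P$ is admissible or a reflected copy of an admissible cube. Otherwise let $m_P=0$. Put $I_\ell w=\sum_{\ell(P)=\ell}m_PB_P$ and $I_{-1}w=0$. A B-spline is a combination of B-splines of the next level with smaller supports. Hence $I_\ell w-I_{\ell-1}w=\sum c_Q\phi_Q$, summed over admissible $Q$ of level $\ell$. This defines $c$, with $\Phi c=I_Jw$.

Fix $Q\subseteq\square$ of side $h=2^{-\ell}$, and let $Q^*=13Q$. Let $\chi$ be the affine function for which $w-\chi$ and $\nabla(w-\chi)$ have mean zero on $Q^*$. Let $\mu_{Q,p}$ be the $L^p$ average of $|\nabla(w-\chi)|$ on $Q^*$. We claim that

$$|m_P-\chi(x_P)|\le Ch\mu_{Q,p}\qquad\text{if }\ell(P)\in\{\ell-1,\ell\}\text{ and }Q\subset3P. \tag{4.1}$$

If $m_P$ is the mean of $w$, this is Poincaré's inequality. Otherwise $3P$ contains a point outside $\Omega$ and its reflected copies. Since $\Omega$ is Lipschitz, $w$ then vanishes on a subset of $Q^*$ of measure at least $h^d/C$. The supremum on $Q^*$ of the absolute value of an affine function is at most $C$ times its mean over such a subset. Poincaré's inequality gives $\sup_{Q^*}|\chi|\le Ch\mu_{Q,p}$, and (4.1) follows again.

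On each level, $\sum_P\chi(x_P)B_P=\chi$. Thus (4.1) gives $|c_Q|\le Ch^{d/2}\mu_{Q,p}$ for $\ell\ge1$, and

$$\|\nabla(w-I_\ell w)\|_{L^2(Q)}\le Ch^{d/2}\mu_{Q,2}.$$

By Jensen's inequality, $\mu_{Q,p}^p$ is at most the mean of $|\nabla w(x)-\nabla w(y)|^p$ over $Q^*\times Q^*$. Consequently $\sum_{\ell(Q)=\ell}h^d\mu_{Q,p}^p\le C\operatorname{osc}_p(w,h)^p$. This proves the first assertion, by Friedrichs' inequality, and the second for $\ell\ge1$. Finally, $\nabla w$ has mean zero over a period, so $|c_\square|\le C\|\nabla w\|_{L^p(\square)}\le C\operatorname{osc}_p(w,1)$. □

Let $0<s\le1$ and $1/\tau=1/2+s/d$, so that $q\le\tau<2$. We say that $w\in\mathcal V$ is *$s$-regular* if there are $M>0$ and $\delta\in(0,1]$ such that $\operatorname{osc}_2(w,h)\le Mh^\delta$ for $h\le1$ and one of the following conditions holds.

**(a)** $\operatorname{osc}_\tau(w,h)\le Mh^s$ for $h\le1$.

**(b)** $d=2$ and $\Omega$ is a polygon with an initial triangulation of $N_0$ triangles. For each $N\ge N_0$, some newest vertex bisection refinement with at most $N$ triangles carries a piecewise affine $v_N\in\mathcal V$ with $\|D(w-v_N)\|\le MN^{-s/2}$.

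Condition (a) says that the extension of $w$ lies in the Besov space $B^{1+s}_{\tau,\infty}$ when $s<1$. Condition (b) is the usual approximation class of adaptive finite element theory. From now on, constants may also depend on $\Omega$, $s$, $\delta$, $M$ and the initial triangulation. They remain independent of $W$.

**Theorem 4.1.** *Suppose that A.1–A.3 hold and that $w$ is $s$-regular. If $J\ge k/\delta$ and $\lambda=2^{-k}$, then*

$$\mathcal K(\lambda)\le2e(w)+CJ^5\lambda^{2-\tau}. \tag{4.2}$$

*In particular, if $0<\epsilon\le1/2$ and $e(w)\le\epsilon$, then Algorithm 2.2 with suitable $k$ and $J$ achieves $\mathbb E\,e(u^{(k)})\le C\epsilon$ with expected work*

$$O\big(\epsilon^{-d/(2s)}(1+|\log\epsilon|)^{C}\big).$$

*This applies for every such $\epsilon$ if $\mathcal F$ has an $s$-regular minimizer.*

*Proof.* We have $\|Dw\|\le C\operatorname{osc}_2(w,1)\le C$. By Lemma 4.1 with $p=2$, all coefficients used below are bounded by a constant. We may assume that $2^J$ exceeds it, since otherwise $\lambda$ is bounded below and $c=0$ proves (4.2). Note also that $\operatorname{osc}_2(w,2^{-J})\le M\lambda$.

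In case (a), Lemma 4.1 gives $c$ with $\|D(w-\Phi c)\|\le C\lambda$ and $\|c\|_\tau^\tau\le CJ$. Let $c^*$ keep only the entries with $|c_Q|>\lambda$. By (2.3),

$$\|D\Phi(c-c^*)\|^2\le CJ^2\lambda^{2-\tau},\qquad \|c^*\|_q^q\le CJ\lambda^{q-\tau}.$$

Inserting $c^*$ in (3.12) and using (3.2) proves (4.2).

In case (b), $q=1$ and $\tau(1+s)=2$. If $z\in\mathcal V$ is affine on each of $n$ shape-regular triangles $K$ that partition $\Omega$, then

$$\operatorname{osc}_1(z,h)\le Ch\sum_K|\partial K|\,\big|\nabla z|_K\big|\le Ch\sqrt n\,\|\nabla z\|.$$

Bisection triangles are uniformly shape-regular, and any two are nested or have disjoint interiors. With $N_j=2^jN_0$, the difference $v_{N_j}-v_{N_{j-1}}$ is therefore piecewise affine on at most $2N_j$ such triangles. Take $N=N_j$ with $j=\lceil k\tau\rceil$. Telescoping gives $\operatorname{osc}_1(v_N,h)\le ChJN^{(1-s)/2}$. Moreover,

$$\operatorname{osc}_2(v_N,h)\le\operatorname{osc}_2(w,h)+C\|D(w-v_N)\|.$$

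Lemma 4.1 applied to $v_N$ thus gives $c^*$ with

$$\|D(w-\Phi c^*)\|^2\le C(N^{-s}+\lambda^2),\qquad \|c^*\|_1\le CJ^2N^{(1-s)/2}.$$

Both $N^{-s}$ and $\lambda N^{(1-s)/2}$ are comparable to $\lambda^{2-\tau}$, and (4.2) follows as before.

Finally, take $J=k^2$, where $k\ge1/\delta$ is the smallest integer with $k^{10}2^{-k(2-\tau)}\le\epsilon$. Then $\mathcal K(\lambda)\le C\epsilon$. Up to logarithmic factors, the work in (3.16) is $\epsilon^{1-2/(2-\tau)}=\epsilon^{-d/(2s)}$. □

With $J=k^2$, the algorithm uses none of $s$, $\delta$ and $M$. They enter only in deciding which $k$ guarantees a given accuracy.

Two simple conditions imply that $w\in\mathcal V$ is $1$-regular. On the cube, it suffices that $w\in W^{2,p}(\Omega)$ for some $p>2d/(d+2)$. On a planar Lipschitz domain, it suffices that $\nabla w\in BV(\Omega)\cap L^p(\Omega)$ for some $p>2$. In both cases the extension has the same regularity, which gives (a), and its gradient is integrable to a power greater than two. Hölder's inequality then gives the bound on $\operatorname{osc}_2$.

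Since the constants are independent of $W$, nonsmooth terms can be treated by smoothing.

**Corollary 4.1.** *Let $W$ satisfy A.1 and A.3, with $W(\cdot,0)$ integrable. Let $H:\mathbb R^{1+d}\to\mathbb R$ be convex, and let $H$ and $z:\square\to\mathbb R^{1+d}$ have Lipschitz constant at most one. Suppose that $z$ and the proximal maps of $H$ can be evaluated at unit cost. If $\mathcal F(u)+\int H(Du-z)\,dx$ has an $s$-regular minimizer, then it can be minimized to expected error $O(\epsilon)$ with expected work $O(\epsilon^{-d/s}|\log\epsilon|^C)$ as $\epsilon\to0$.*

*Proof.* The Moreau envelope $H_\epsilon$ satisfies $H-\epsilon/2\le H_\epsilon\le H$. Its gradient is bounded by one, is $\epsilon^{-1}$-Lipschitz, and is obtained from one proximal map. The integrand $\frac\epsilon2\big(W(x,\xi)+H_\epsilon(\xi-z(x))\big)$ satisfies A.1–A.3. For this integrand, the given minimizer has energy error at most $\epsilon^2/4$. Apply Theorem 4.1 with accuracy $\epsilon^2$ and undo the scaling. □

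### 4.2. A lower bound

The exponent for $s=1$ cannot be improved. The proof is the classical argument with random bumps, see [24].

**Theorem 4.2.** *Let $\Omega=(0,1)^d$ and $N\ge1$. Consider the integrands that satisfy A.1–A.3 and have a minimizer $w$ with $|\nabla^2w|\le1$. Suppose that a randomized algorithm uses on average at most $N$ point evaluations of $W$ and $S$ on each of them. Then its expected energy error is at least $N^{-2/d}/C$ for one of them.*

*Proof.* Let $n=\lceil(2N)^{1/d}\rceil$. Fix $0\ne\psi\in C_c^\infty(\Omega)$ with $|\nabla\psi|\le1$ and $|\nabla^2\psi|\le1$. For independent uniform signs $\varepsilon_j$, put

$$w(x)=\sum_{j\in\{0,\dots,n-1\}^d}\varepsilon_jn^{-2}\psi(nx-j),\qquad W(x,\xi)=\tfrac12|\xi^1-\nabla w(x)|^2.$$

The assumptions hold, $w$ is the minimizer, and $e(u)=\frac12\|\nabla(u-w)\|^2$. An evaluation at $x$ depends only on the sign of the cell containing $x$. Given all answers and the random choices of the algorithm, the signs of the unvisited cells are still uniform. Each unvisited cell therefore contributes at least $\frac12n^{-2-d}\|\nabla\psi\|^2$ to the conditional mean of the error. On average at least $n^d/2$ cells are unvisited. The error averaged over the signs is thus at least $\frac14n^{-2}\|\nabla\psi\|^2$. □

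### 4.3. Model problems

The following integrands are not strictly convex, and they satisfy A.1–A.3 after scaling. Theorem 3.1 applies to each of them. The rates of Theorem 4.1 apply whenever a minimizer is $s$-regular, which we do not verify here. The load $f$ is Lipschitz continuous.

1. *Optimal design* [15]. Here $W=\varphi(|\nabla u|)-fu$, where $\varphi'$ is continuous, nondecreasing and piecewise linear. It vanishes at zero, is constant on an interval, and grows linearly at infinity.

2. *A widely degenerate energy.* Here $W=\frac12(|\nabla u|-1)_+^2-fu$, which has no ellipticity on $|\nabla u|\le1$.

3. *The relaxation of the nonconvex test problem* (4.5) *of* [4]. Its density is $\varphi(|\nabla u|)$, where $\varphi(t)=(1+t^2)^{-1}+\gamma t^2$ and $\gamma=10^{-3}$. On $[0,\infty)$, the function $\varphi$ is minimal at $t_0=(\gamma^{-1/2}-1)^{1/2}$ and convex beyond $t_0$. The convex envelope is therefore $\varphi(\max\{|\nabla u|,t_0\})$, which has a Lipschitz gradient. The boundary data are the trace of
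$$u_D=1000\big((x_1-\tfrac12)^2+(x_2-\tfrac12)^2-\tfrac14\big),$$
so we take $W(x,\xi)=\varphi(\max\{|\xi^1+\nabla u_D(x)|,t_0\})$.

## 5. Conclusion and Future Work

We have given a randomized multilevel subspace method for convex integral functionals whose derivative is Lipschitz continuous in all arguments. For $s$-regular minimizers, it attains the adaptive approximation rate in the energy and in the stress, measured against total work and up to logarithmic factors. No strong convexity is needed, and the exponent is optimal for $s=1$.

The result is a complexity theorem. The powers of the logarithm have not been optimized, and no numerical experiments are reported. It remains open whether the logarithms or the randomization can be removed, and whether the same bound holds with box constraints or with coefficients that are discontinuous in $x$.
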